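# Sharp Thresholds for Optimized Inducing Points: Separating the Nyström Method from Sparse Variational Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed inducing points, the mean of the Sparse Variational Gaussian Process (SVGP) is the Nyström kernel ridge regression estimator, and a single trace controls the errors of both methods. We determine how far such bounds can be improved by optimizing the points after observing the outputs. Consider the Gaussian kernel on $\mathbb R^d$, with $n$ bounded inputs and outputs drawn from the prior. If the points are chosen in advance, both methods become accurate at $(1+o(1))(\log n/\log\log n)^d/d!$ points. For the SVGP, optimization does not lower this threshold. For the Nyström method, it divides the threshold for polynomially small error by exactly $\min\{d+1,2^{d-1}\}$. When $d\ge3$, we also find the optimal error exponent for every budget of this order: $m$ optimized points are worth $(d+1)m$ points chosen in advance.

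## 1. Introduction

The Nyström method (Williams and Seeger, 2001) and the SVGP (Titsias, 2009) both replace $n$ training inputs by $m$ inducing points. The former approximates kernel ridge regression (KRR) in a reproducing kernel Hilbert space (RKHS). The latter approximates a Gaussian process posterior in Kullback–Leibler (KL) divergence.

Wild, Kanagawa and Sejdinovic (2021) showed that this KL divergence contains the excess objective of the Nyström estimator. They bounded the RKHS error of the Nyström estimator by the trace that governs the SVGP. They also transferred an average-case lower bound from the SVGP to the Nyström method, and suggested that Nyström theory might in turn yield better KL bounds.

Their lower bound concerns points fixed before the outputs are drawn. In applications, the points are often optimized using the outputs (Burges, 1996; Snelson and Ghahramani, 2006; Titsias, 2009). How much can this save, and is the saving the same for the two methods?

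We answer both questions for the Gaussian kernel. Define
$$
m^*:=\frac1{d!}\Big(\frac{\log n}{\log\log n}\Big)^d,\qquad \gamma_d:=\min\{d+1,\,2^{d-1}\},
$$
so that $\gamma_d=1,2,4,5,6,\dots$ for $d=1,2,3,4,5,\dots$. Each quantity below can be made polynomially small in $n$ when $\lim m/m^*$ exceeds the stated threshold, and cannot when the limit is smaller.

| Quantity | Choice of points | Threshold |
|---|---|---|
| RKHS error bound of Wild et al. | any | $2^d$ |
| Expected Nyström excess objective, or expected KL | before the outputs | $1$ |
| KL divergence of the SVGP | after the outputs | $1$ |
| Nyström excess objective, or RKHS error | after the outputs | $1/\gamma_d$ |

The last row is our main result (Section 4). Its lower bound holds simultaneously for all configurations in $\mathbb R^d$, including points that nearly collide or lie far from the data. The other rows provide the baseline and follow by sharpening standard spectral arguments (Section 3).

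Among earlier results, Burt et al. (2020) proved that $O((\log n)^d)$ points suffice for the SVGP in this setting, and gave a spectral lower bound that we use. The scale $m^*$ reflects the superexponential eigenvalue decay studied by Widom (1964). Xun (2026) considers inducing variables chosen from the outputs. In that work one extra linear functional suffices for the mean, while specially constructed outputs can force point evaluations to use as many sites as the data. Fernández and Zuazua (2026) count the free centers needed to approximate fixed derivatives of Gaussians arbitrarily well, using matrix rank and parameter counting. We need quantitative forms of these two obstructions, for a random target of growing complexity. To our knowledge, no sharp threshold for optimized Nyström points was previously available.

Section 2 sets up the problem, Sections 3 and 4 present the results, and Section 5 concludes. The supporting lemmas are proved in the appendix.

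### 1.1 Notation

For $\alpha\in\mathbb N_0^d$ we use the usual notation $|\alpha|$, $\alpha!$ and $x^\alpha$. For a function, $\|\cdot\|$ is the RKHS norm, and for a vector it is the Euclidean norm. The letter $A\ge1$ denotes a constant that may change between occurrences. It may depend on fixed parameters, but not on $n$ or on polynomial degrees.

"With high probability" means with probability tending to one as $n\to\infty$. For random $\xi_n$, the statement $\xi_n\le n^{a+o(1)}$ means that $\xi_n\le n^{a+\varepsilon}$ with high probability for every $\varepsilon>0$. Lower bounds and equalities are read in the same way.

## 2. Sparse Approximations with the Gaussian Kernel

We recall the two error measures in Section 2.1 and describe the model in Section 2.2. Section 2.3 relates the posterior mean to polynomial degree.

### 2.1 Nyström and SVGP Approximations

Let $k$ be a kernel with RKHS $\mathcal H$. Given inputs $X=(x_1,\dots,x_n)$, outputs $y\in\mathbb R^n$ and noise variance $\sigma^2$, define
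$$
\mathcal J(f):=\sigma^{-2}\sum_{i=1}^n(y_i-f(x_i))^2+\|f\|^2 .
$$
Its minimizer $\hat f$ over $\mathcal H$ is the KRR estimator, which is also the exact posterior mean. For a finite set $Z$, its minimizer $\bar f_Z$ over $M_Z:=\operatorname{span}\{k(\cdot,z):z\in Z\}$ is the Nyström estimator, which is also the SVGP mean.

Let
$$
C:=\sigma^{-2}\sum_i k(\cdot,x_i)\otimes k(\cdot,x_i),\qquad \|h\|_*^2:=\|h\|^2+\langle h,Ch\rangle .
$$
Completing the square shows that the *excess objective* satisfies
$$
\mathcal E(Z):=\mathcal J(\bar f_Z)-\mathcal J(\hat f)=\|\bar f_Z-\hat f\|_*^2=\min_{f\in M_Z}\|f-\hat f\|_*^2 .\tag{1}
$$
In particular, $\|\bar f_Z-\hat f\|^2\le\mathcal E(Z)$.

Write $k_{XX}$, $k_{XZ}$, $k_{ZZ}$ for the kernel matrices and $q_{XX}:=k_{XZ}k_{ZZ}^{-1}k_{ZX}$. Put
$$
t(Z):=\frac{\operatorname{tr}(k_{XX}-q_{XX})}{\sigma^2},\qquad
\Delta(Z):=\log\frac{\det(k_{XX}+\sigma^2I)}{\det(q_{XX}+\sigma^2I)} .
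$$
Let $\mathrm{KL}(Z)$ be the KL divergence from the optimal SVGP with points $Z$ to the exact posterior. By Wild et al. (2021, Sections 5.1 and 5.2),
$$
\begin{aligned}
\mathcal E(Z)&=y^\top\big[(q_{XX}+\sigma^2I)^{-1}-(k_{XX}+\sigma^2I)^{-1}\big]y,\\
2\,\mathrm{KL}(Z)&=\mathcal E(Z)+t(Z)-\Delta(Z).
\end{aligned}\tag{2}
$$
In our normalization, the bounds of their Sections 5.3 and 5.4 read
$$
\|\bar f_Z-\hat f\|^2\le \frac{2\,t(Z)\|y\|^2}{\sigma^2},\qquad \mathbb E_y\,\mathcal E(Z)\ge\Delta(Z).\tag{3}
$$
The expectation is over $y\sim\mathcal N(0,k_{XX}+\sigma^2I)$ with $Z$ fixed.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C$. The nonzero ones are those of $k_{XX}/\sigma^2$. If $|Z|\le m$, then $0\preceq q_{XX}\preceq k_{XX}$ and $\operatorname{rank}q_{XX}\le m$. The functions $\log(1+u)$ and $u-\log(1+u)$ are increasing for $u\ge0$, so comparing ordered eigenvalues gives
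$$
\Delta(Z)\ge\log(1+\lambda_{m+1}),\qquad t(Z)-\Delta(Z)\ge\lambda_{m+1}-\log(1+\lambda_{m+1}).\tag{4}
$$
The second inequality is due to Burt et al. (2020).

### 2.2 The Model

From now on, $k(x,x')=\exp(-\|x-x'\|^2/2)$ on $\mathbb R^d$, with $d$ and $\sigma^2$ fixed. Other length scales are covered by rescaling the inputs. We assume the following.

1. The inputs are i.i.d. Their distribution has bounded support and dominates a positive multiple of the uniform distribution on some cube.
2. The outputs follow the prior: $y\mid X\sim\mathcal N(0,k_{XX}+\sigma^2I)$.
3. The budget satisfies $m/m^*\to\theta\in(0,\infty)$.

Every infimum over $Z$ ranges over all subsets of $\mathbb R^d$ with at most $m$ points. We write $\mathcal S_m:=\bigcup_{|Z|\le m}M_Z$.

Since $\hat f=k_X(\cdot)^\top(k_{XX}+\sigma^2I)^{-1}y$, it is, given $X$, a centered Gaussian element of $\mathcal H$ with covariance
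$$
\Gamma:=C(I+C)^{-1}.
$$
Note that $\Gamma\preceq I$ and $\Gamma\preceq C$.

### 2.3 Decomposition by Degree

The functions $\phi_\alpha(x)=e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). Write $f_\alpha:=\langle f,\phi_\alpha\rangle$. Let $\mathcal H_D$ be the span of the $\phi_\alpha$ with $|\alpha|\le D$. Denote its dimension by $N_D=\binom{D+d}{d}$, its orthogonal projection by $\Pi_D$, and put $\Pi_D^\perp=I-\Pi_D$. Then
$$
\|\Pi_D^\perp k(\cdot,x)\|^2=e^{-\|x\|^2}\sum_{j>D}\frac{\|x\|^{2j}}{j!}\le\frac{\|x\|^{2D+2}}{(D+1)!}.\tag{5}
$$

Given a fixed $\rho>0$, we use the degrees
$$
D:=\lfloor\rho L\rfloor,\qquad D':=\lceil(2\rho+2)L\rceil,\qquad\text{where } L:=\frac{\log n}{\log\log n}.
$$
Stirling's formula gives
$$
N_D\sim\rho^dm^*,\qquad D!=n^{\rho+o(1)},\qquad A^{D'}=n^{o(1)}.\tag{6}
$$
Summing (5) over the inputs, we obtain
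$$
\operatorname{tr}(\Pi_D^\perp C\,\Pi_D^\perp)\le n^{1-\rho+o(1)}.\tag{7}
$$
The next lemma supplies estimates in the opposite direction. It is proved in Appendix A.1.

**Lemma 1.** *Fix $\rho>0$. There is a deterministic sequence $\omega=n^{\rho-1+o(1)}$ such that, with $v:=1/(4+2\omega)$, the following hold with high probability over $X$:*

- *(a) $\lambda_{N_D}\ge1/\omega$;*
- *(b) $\|h\|_*^2\ge\|\Pi_Dh\|^2/(6v\omega)$ for all $h\in\mathcal H$;*
- *(c) $\Pi_{D'}\Gamma\,\Pi_{D'}\succeq v\,\Pi_D$.*

By (c), conditionally on such an $X$,
$$
\Pi_{D'}\hat f\ \overset{d}{=}\ \sqrt v\,G+W,\tag{8}
$$
where $G$ is standard Gaussian on $\mathcal H_D$ and $W$ is independent of $G$.

Applying (a) with $\rho<1$ and (7) with $\rho>1$ also shows that $\operatorname{tr}\Gamma/m^*\to1$ in probability. Thus $m^*$ is asymptotically the effective dimension.

## 3. Points Chosen in Advance, and the SVGP

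We first establish the baseline against which optimized Nyström points will be compared.

**Theorem 2.** *Under the assumptions of Section 2.2:*

- *(i) Each of $\inf_Zt(Z)$, $\inf_Z\mathbb E_y\,\mathcal E(Z)$ and $\inf_Z\mathbb E_y\,\mathrm{KL}(Z)$ equals $n^{1-\theta^{1/d}+o(1)}$.*
- *(ii) If $\theta<1$, then $\inf_Z\mathrm{KL}(Z)=n^{1-\theta^{1/d}+o(1)}$, where the infimum is taken after observing $y$.*

**Proof.** By (2),
$$
\mathbb E_y\mathcal E=\operatorname{tr}\big[(q_{XX}+\sigma^2I)^{-1}(k_{XX}-q_{XX})\big]\le t .
$$
Since $0\le\Delta\le t$, also $\mathbb E_y\mathcal E\le2\,\mathbb E_y\mathrm{KL}\le2t$. For (i), it therefore suffices to bound $t$ from above and $\mathbb E_y\mathcal E$ from below.

Take $\rho<\theta^{1/d}$, so that $N_D\le m$ for large $n$, and let $Z=\{z_\alpha=\alpha/D:|\alpha|\le D\}$. The Lagrange polynomials of this lattice are
$$
\ell_\alpha(u)=\binom{D(1-\sum_iu_i)}{D-|\alpha|}\prod_{i=1}^d\binom{Du_i}{\alpha_i}.
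$$
They are bounded by $A^D$ on bounded sets, because $\big|\binom ba\big|\le e^{|b|+a}$. Since interpolation reproduces polynomials of degree at most $D$, the function
$$
k(\cdot,x_i)-\sum_\alpha\ell_\alpha(x_i)\,e^{(\|z_\alpha\|^2-\|x_i\|^2)/2}\,k(\cdot,z_\alpha)
$$
is orthogonal to $\mathcal H_D$. By (5), its squared norm is at most $A^D/D!$. Now $\sigma^2t(Z)$ is the sum of the squared distances from the $k(\cdot,x_i)$ to $M_Z$, so $t(Z)\le n^{1-\rho+o(1)}$.

Next take $\rho>\theta^{1/d}$, so that $N_D>m$ for large $n$. For fixed $Z$, the vector $\Pi_D\bar f_Z$ lies in a fixed subspace of dimension at most $m$. Lemma 1(c) gives
$$
\mathbb E_y\|\Pi_D(\hat f-\bar f_Z)\|^2\ge v(N_D-m),
$$
and Lemma 1(b) then gives $\mathbb E_y\mathcal E(Z)\ge1/(6\omega)$. Letting $\rho\to\theta^{1/d}$ from each side proves (i).

The upper bound in (ii) follows from (i) and Markov's inequality. For the lower bound, take $\theta^{1/d}<\rho<1$. Lemma 1(a) gives $\lambda_{m+1}\ge n^{1-\rho+o(1)}$. Now apply (2) and (4), which hold for every $Z$ and $y$. ∎

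## 4. Optimized Points for the Nyström Method

We state the main theorem in Section 4.1 and prove its two directions in Sections 4.2 and 4.3. Section 4.4 returns to the bounds (3).

### 4.1 The Threshold and the Error Exponent

**Theorem 3.** *Under the assumptions of Section 2.2, let all infima be taken after observing $y$.*

- *(i) We have*
$$
n^{1-((d+1)\theta)^{1/d}+o(1)}\ \le\ \inf_Z\mathcal E(Z)\ \le\ n^{1-(\gamma_d\theta)^{1/d}+o(1)} .
$$
*If $\theta\ge1/(d+1)$, the same bounds hold for $\inf_Z\|\bar f_Z-\hat f\|^2$.*
- *(ii) If $\theta<1/(d+1)$, there is $c>0$ such that $\inf_Z\|\bar f_Z-\hat f\|^2\ge c\,m^*$ with high probability.*
- *(iii) If $\theta<1/\gamma_d$, then $\inf_Z\|\bar f_Z-\hat f\|^2\ge n^{-o(1)}$.*

Parts (i) and (iii) place the threshold for polynomially small error at $\theta=1/\gamma_d$ in every dimension.

For $d\ge3$ we have $\gamma_d=d+1$, and the exponents in (i) coincide. They equal the exponent in Theorem 2 with the budget multiplied by $d+1$. In this case the transition is abrupt. Since $\mathbb E_y\|\hat f\|^2\sim m^*$, part (ii) says that every configuration below the threshold misses a constant fraction of $\hat f$.

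### 4.2 Upper Bound by Moment Matching

Every $f\in\mathcal S_m$ can be written as
$$
f=\sum_{j=1}^mc_j\,e^{\|z_j\|^2/2}k(\cdot,z_j),\qquad\text{in which case}\qquad \sqrt{\alpha!}\,f_\alpha=\sum_{j=1}^mc_jz_j^\alpha .\tag{9}
$$
Matching $\Pi_D\hat f$ is therefore a moment problem for a signed measure, with $d+1$ parameters per atom.

For generic moments and large $D$, the theorem of Alexander and Hirschowitz (1995) gives $\lceil N_D/(d+1)\rceil$ complex atoms. Blekherman and Teitler (2015) handle all real forms at twice this cost. We need real atoms, the sharp count, and control of the weights. The following lemma provides these and is proved in Appendix A.2.

**Lemma 4.** *For every $\eta>0$ there is $A=A(d,\eta)$ with the following property. For all large $D$ and every real array $(\mu_\alpha)_{|\alpha|\le D}$, there are at most $(1+\eta)D^d/(d!\,\gamma_d)$ points $z_j\in[-A,A]^d$ and real weights $c_j$ such that*
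$$
\sum_jc_jz_j^\alpha=\mu_\alpha\quad(|\alpha|\le D),\qquad \sum_j|c_j|\le A^D\max_\alpha|\mu_\alpha| .
$$

**Proof of the upper bounds in Theorem 3.** Fix $\rho<(\gamma_d\theta)^{1/d}$ and put $\mu_\alpha:=\sqrt{\alpha!}\,\hat f_\alpha$ for $|\alpha|\le D$. From $\Gamma\preceq I$ and $\Gamma\preceq C$ we get $\mathbb E_y\mu_\alpha^2\le\min\{D!,\,nA^D\}$. As $N_D=n^{o(1)}$, Markov's inequality gives
$$
\max_\alpha\mu_\alpha^2\le n^{\min\{\rho,1\}+o(1)} .
$$

For small $\eta$, Lemma 4 and (9) yield $f\in\mathcal S_m$ with $\Pi_Df=\Pi_D\hat f$. By (5) and (6),
$$
\|\Pi_D^\perp f\|^2\le\frac{A^D}{D!}\max_\alpha\mu_\alpha^2\le n^{\min\{0,1-\rho\}+o(1)} .
$$
The same final bound holds for $\|\Pi_D^\perp\hat f\|^2$. Indeed, its expectation is at most $\operatorname{tr}\Gamma=n^{o(1)}$, and also at most the trace in (7).

Finally, $f-\hat f$ is orthogonal to $\mathcal H_D$, so (7) gives
$$
\|f-\hat f\|_*^2\le\big(1+n^{1-\rho+o(1)}\big)\|f-\hat f\|^2\le n^{1-\rho+o(1)} .
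$$
Use (1) and let $\rho\uparrow(\gamma_d\theta)^{1/d}$. ∎

### 4.3 Lower Bounds over All Configurations

The set $\mathcal S_m$ has $(d+1)m$ parameters. This alone does not bound the distance to it, since a set of low dimension can pass close to every point of a ball. The next lemma excludes that possibility. Its proof, in Appendix A.3, uses the symmetry of (9) under permutations of the atoms.

**Lemma 5.** *For every $\eta\in(0,1)$ there is $c=c(d,\eta)>0$ with the following property. Let $D\ge1$, let $(d+1)m\le(1-\eta)N_D$, and let $G$ be standard Gaussian on $\mathcal H_D$. For every $w\in\mathcal H_D$,*
$$
\mathbb P\Big(\inf_{f\in\mathcal S_m}\|G+w-\Pi_Df\|^2<cN_D\Big)\le\frac2{N_D}+2^{-N_D}.
$$

In dimensions one and two, a rank obstruction is stronger than the parameter count. It is proved in Appendix A.4.

**Lemma 6.** *Fix $\rho,\eta\in(0,1)$ and let $r:=(\lfloor D/d\rfloor+1)^d$. If $m\le(1-\eta)r$, then $\inf_{f\in\mathcal S_m}\|\hat f-f\|\ge A^{-D}$ with high probability.*

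**Proof of the lower bounds in Theorem 3.** Fix $\rho>((d+1)\theta)^{1/d}$. By (6), the hypothesis of Lemma 5 holds for some $\eta>0$ and all large $n$. Condition on $X$ and $W$ in (8), and take $w=\Pi_DW/\sqrt v$. Since $\mathcal S_m$ is invariant under scalar multiplication, with high probability
$$
\|\Pi_D(\hat f-f)\|^2\ge c\,vN_D\qquad\text{for all }f\in\mathcal S_m.\tag{10}
$$

Lemma 1(b) now gives $\inf_Z\mathcal E(Z)\ge cN_D/(6\omega)=n^{1-\rho+o(1)}$. If $\theta\ge1/(d+1)$, then $\rho>1$ and $v=n^{1-\rho+o(1)}$, so (10) gives the same bound for the squared RKHS error. Letting $\rho\downarrow((d+1)\theta)^{1/d}$ proves (i).

If $\theta<1/(d+1)$, we may take $\rho<1$. Then $v\to1/4$, and (10) proves (ii).

For $d\ge3$, part (iii) follows from (ii). For $d\le2$ we have $d^d/d!=\gamma_d$, so $r\sim\rho^dm^*/\gamma_d$. Choose $\rho<1$ with $\rho^d>\gamma_d\theta$, and apply Lemma 6 and (6). ∎

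### 4.4 Implications for the Nyström–SVGP Connection

Since $\|y\|^2=n^{1+o(1)}$, Theorem 2 shows that the best value of the upper bound in (3) is $n^{2-\theta^{1/d}+o(1)}$. Its threshold is $\theta=2^d$. The budget required by that bound can thus be reduced by the factor $2^d\gamma_d$, and by no larger factor if the error is to remain polynomially small.

The factor $\gamma_d$ has no counterpart for the SVGP.

**Corollary 7.** *Let $d\ge2$ and $1/\gamma_d<\theta<1$. There is $c>0$ such that, with high probability:*

- *(i) some $Z$ with $|Z|\le m$ satisfies $\|\bar f_Z-\hat f\|^2\le\mathcal E(Z)\le n^{-c}$;*
- *(ii) every $Z$ with $|Z|\le m$ satisfies $\mathrm{KL}(Z)\ge n^c$ and $\Delta(Z)\ge c\log n$.*

**Proof.** Part (i) follows from Theorem 3(i). Part (ii) follows from (2), (4) and Lemma 1(a) with $\theta^{1/d}<\rho<1$. ∎

In this range, the log-determinant lower bound in (3) does not extend to points chosen from the outputs. Moreover, no better estimate of the Nyström term in (2) can make the KL divergence small. That term can already be made to vanish while the divergence grows polynomially.

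## 5. Conclusions

For the Gaussian kernel, the Nyström method and the SVGP have the same threshold when their points are chosen in advance. Once the points are optimized, the thresholds differ by exactly $\min\{d+1,2^{d-1}\}$.

These results are asymptotic in fixed dimension, and the $o(1)$ terms decay slowly. They describe the best possible configurations and do not show that gradient methods find them. The exact Nyström exponent for $d\le2$ away from the threshold remains open, as does the exponent of the optimized KL divergence for $\theta>1$.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Take the orthonormal tensor Legendre polynomials of total degree at most $D'$ on the cube of Section 2.2, extended by zero outside it. The sum of their squares is at most $(D'+1)^{2d}$. Their empirical Gram matrix has expectation at least $c_0I$ for a constant $c_0>0$. Its expected squared Frobenius deviation is at most $(D'+1)^{4d}/n\to0$. Hence it is at least $c_0I/2$ with high probability.

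The monomial coefficients of these polynomials are bounded by $A^{D'}$. On the above event, every $p=\sum_{|\alpha|\le D'}b_\alpha x^\alpha$ therefore satisfies
$$
\sum_\alpha b_\alpha^2\le\frac{A^{D'}}n\sum_ip(x_i)^2 .
$$

For $g\in\mathcal H$, write $\Pi_{D'}g=e^{-\|x\|^2/2}p$. Then $\|\Pi_Dg\|^2\le D!\sum_\alpha b_\alpha^2$. By (5),
$$
p(x_i)^2\le A\,g(x_i)^2+\frac{A^{D'}}{D'!}\|\Pi_{D'}^\perp g\|^2 .
$$
Since $A^{D'}D!/D'!=n^{-\rho-2+o(1)}$, for large $n$ we obtain
$$
\|\Pi_Dg\|^2\le\omega\langle g,Cg\rangle+n^{-1}\|\Pi_{D'}^\perp g\|^2,\qquad \omega:=A^{D'}D!/n .\tag{11}
$$

Part (a) follows from (11) for $g\in\mathcal H_D$ and the min–max principle.

As $\omega\ge1/n$, inequality (11) also gives $\|h\|_*^2\ge\max\{1,1/\omega\}\|\Pi_Dh\|^2$. This implies (b), because $1/(6v\omega)=\frac13+\frac2{3\omega}$.

For (c), let $f\in\mathcal H_{D'}$ and $g:=(I+C)^{-1}f$. Then
$$
\langle f,\Gamma f\rangle=\|f-g\|^2+\langle g,Cg\rangle,\qquad \|\Pi_{D'}^\perp g\|\le\|f-g\|.
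$$
Using (11),
$$
\|\Pi_Df\|^2\le2\|f-g\|^2+2\|\Pi_Dg\|^2\le4\|f-g\|^2+2\omega\langle g,Cg\rangle\le v^{-1}\langle f,\Gamma f\rangle .\qquad∎
$$

### A.2 Proof of Lemma 4

We construct a signed measure whose moments vanish on a box of exponents, and at which the moment map has a well-conditioned surjective derivative. Perturbing and rescaling it produces arbitrary moments on the box. We then combine many boxes.

The derivative computation is that of Terracini's lemma, and openness combined with homogeneity also underlies Blekherman and Teitler (2015). Combining boxes at separated scales follows the idea of Viro's patchworking and the tropical method of Draisma (2008).

**Step 1: A measure with vanishing moments.** Let $s\ge2$, $J:=2^{d-1}$ and $\zeta_j:=1+j/(2Js)$ for $0\le j<2Js$. Define the box of exponents
$$
B:=\prod_{i=1}^d\{0,\dots,b_i\},\qquad b_i:=2s-2\ \ (i<d),\qquad b_d:=\gamma_ds-2 .
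$$
Let $\mathcal I$ consist of those $a\in\{0,\dots,2s-1\}^{d-1}\times\{0,\dots,Js-1\}$ for which
$$
a_d\equiv\sum_{i<d}2^{i-1}(a_i\bmod2)\pmod J .\tag{12}
$$
Thus $|\mathcal I|=Js^d$. For $a\in\mathcal I$, put
$$
z_a:=(\zeta_{a_1},\dots,\zeta_{a_d})\in[1,2]^d,\qquad c_a:=(-1)^{a_d}\binom{Js-1}{a_d}\prod_{i<d}\binom{2s-1}{a_i}.
$$
Then $1\le|c_a|\le A^s$. We claim that
$$
\sum_{a\in\mathcal I}c_az_a^\beta=0\qquad(\beta\in B).\tag{13}
$$

A finite difference of order $2s-1$ annihilates polynomials of degree at most $2s-2$. For $i<d$, the sum of $\binom{2s-1}{j}\zeta_j^{\beta_i}$ over even $j$ therefore equals the sum over odd $j$. Fixing $a_d$ prescribes only the parities of $a_1,\dots,a_{d-1}$, so summing over these indices gives a factor independent of $a_d$. What remains is a finite difference of order $Js-1$ of a polynomial of degree $\beta_d\le Js-2$. This proves (13). Here we used $\gamma_d\le2^{d-1}$.

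**Step 2: Stable interpolation.** Let $p$ be a polynomial with exponents in $B$. We claim that if $p$ and its first partial derivatives are bounded by $1$ at all $z_a$, then the coefficients of $p$ are bounded by $A^s$.

First consider a univariate polynomial of degree less than $r$, with $r$ Hermite data bounded by $1$. Suppose the nodes are among the $\zeta_j$ and have multiplicity at most two. Sort them as $u_0\le\dots\le u_{r-1}$. For $l\ge2$ we have $u_{i+l}-u_i\ge l/(6Js)$. By induction, divided differences of order $l$ are at most $(12Js)^l/l!\le e^{12Js}$ in absolute value. The Newton basis polynomials have coefficients at most $3^r$, and $r\le4Js$. So the coefficients of the polynomial are at most $A^s$.

For $i<d$, the line in direction $i$ through any $z_a$ contains $s$ points of the configuration. These supply $2s$ Hermite data, so $|p|\le A^s$ on the part of this line in $[1,2]^d$.

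Now fix any $a_1,\dots,a_{d-1}$ and consider the corresponding line in direction $d$. We control $p$ and $\partial_dp$ at the $s$ nodes satisfying (12). For each $i<d$, consider also the $s$ nodes whose residue differs from that in (12) only in the $i$th binary digit. They lie on lines treated in the previous paragraph, so $|p|\le A^s$ there.

This gives $2s+(d-1)s=(d+1)s$ Hermite data. They suffice because $\gamma_d\le d+1$. Hence the restriction of $p$ to each such line has coefficients at most $A^s$. Interpolating on $2s$ nodes in each of the other variables proves the claim.

**Step 3: Arbitrary moments on the box.** For a perturbation $w=(\dot c_a,\dot z_a)_{a\in\mathcal I}$, let
$$
\Phi(w):=\Big(\sum_a(c_a+\dot c_a)(z_a+\dot z_a)^\beta\Big)_{\beta\in B}.
$$
By (13), $\Phi(0)=0$. The transpose of $\Phi'(0)$ maps the coefficient vector of $p$ to $(p(z_a),c_a\nabla p(z_a))_a$. By Step 2, $\Phi'(0)$ has a right inverse $R$ of norm at most $A^s$.

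All dimensions are polynomial in $s$, so we may use maximum norms. Choose $\Lambda=A^s$ such that $\|R\|\le\Lambda$ and $\|\Phi'(w)-\Phi'(0)\|\le\Lambda\|w\|_\infty$ whenever $\|w\|_\infty\le1/2$. Put $\delta:=1/(4\Lambda^3)$.

For $\xi\in[-1,1]^B$, the map $u\mapsto\delta\xi+u-\Phi(Ru)$ is a $\frac12$-contraction of the ball $\|u\|_\infty\le2\delta$ into itself. Its fixed point is continuous in $\xi$ and satisfies $\Phi(Ru)=\delta\xi$. Dividing the weights by $\delta$ gives a signed measure $\nu_\xi$ with at most $Js^d$ atoms in $[1/3,3]^d$, such that
$$
\int x^\beta\,d\nu_\xi=\xi_\beta\quad(\beta\in B),\qquad \|\nu_\xi\|_{\mathrm{TV}}\le A^s .\tag{14}
$$
Its atoms and weights depend continuously on $\xi$.

**Step 4: From boxes to total degree.** We may assume that $\eta$ is small. Set
$$
s:=\lfloor\eta D\rfloor,\qquad g:=\lceil\eta s\rceil,\qquad \ell_i:=b_i+1-2g .
$$
Let $S:=\{\alpha\in\mathbb N_0^d:|\alpha|\le D\}$. For $j\in\mathbb N_0^d$, consider the cell $I_j:=\prod_i[j_i\ell_i,(j_i+1)\ell_i)$, and retain the cells that meet $S$.

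These cells are disjoint and lie in the simplex of side $D+\sum_i\ell_i$. Since $\prod_i\ell_i=(1-O(\eta))J\gamma_ds^d$, their number is at most
$$
(1+O(\eta))\frac{D^d}{d!\,J\gamma_ds^d},\tag{15}
$$
with implied constants depending only on $d$. In particular, the number of cells and their indices are bounded independently of $D$.

Let $o_j:=(j_i\ell_i-g)_{i\le d}$. Then $o_j+B$ consists of the integer points of $I_j$ enlarged by a margin $g$. Given $\xi\in[-1,1]^S$, define $\xi^j_\beta:=\xi_{o_j+\beta}$ if $o_j+\beta\in I_j\cap S$, and $\xi^j_\beta:=0$ for all other $\beta\in B$. Put $\nu^j:=x^{-o_j}\nu_{\xi^j}$.

By (14), $\|\nu^j\|_{\mathrm{TV}}\le A^D$. For $\alpha\in S$, the moment $\int x^\alpha d\nu^j$ is bounded by $A^D$. It equals $\xi_\alpha$ if $\alpha\in I_j$, and it vanishes if $\alpha\in(o_j+B)\setminus I_j$.

To suppress the remaining moments, define
$$
h_j(\alpha):=\sum_i\Big(j_i\alpha_i-\frac{\ell_ij_i(j_i+1)}2\Big),\qquad h(\alpha):=\max_{j\in\mathbb Z^d}h_j(\alpha)\ge0 .
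$$
Increasing $j_i$ by one changes $h_j(\alpha)$ by $\alpha_i-(j_i+1)\ell_i$. Consequently, $h_j(\alpha)=h(\alpha)$ for $\alpha\in I_j$, and $h_j(\alpha)\le h(\alpha)-g$ for $\alpha\in S\setminus(o_j+B)$.

For $\tau>1$, push $\nu^j$ forward under $x\mapsto(\tau^{j_1}x_1,\dots,\tau^{j_d}x_d)$ and multiply it by $\tau^{h_j(0)}\le1$. Let $\nu$ be the sum of these measures. For $\alpha\in S$,
$$
\tau^{-h(\alpha)}\int x^\alpha d\nu=\sum_j\tau^{h_j(\alpha)-h(\alpha)}\int x^\alpha d\nu^j=\xi_\alpha+e_\alpha(\xi).
$$
Here $e$ is continuous and $|e_\alpha|\le A^D\tau^{-g}$, with $A$ independent of $\tau$. Since $g\ge\eta^2D/2$ for large $D$, a constant $\tau=\tau(d,\eta)$ ensures $|e_\alpha|\le1/2$.

By homogeneity, assume $\max_\alpha|\mu_\alpha|=1/2$. The continuous map
$$
\xi\mapsto\big(\tau^{-h(\alpha)}\mu_\alpha-e_\alpha(\xi)\big)_{\alpha\in S}
$$
sends $[-1,1]^S$ into itself, so it has a fixed point by Brouwer's theorem. The corresponding $\nu$ has moments $\mu_\alpha$ and total variation at most $A^D$. Its atoms lie in a bounded set independent of $D$.

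Multiplying (15) by $Js^d$ bounds the number of atoms by $(1+O(\eta))D^d/(d!\gamma_d)$. Starting with a smaller $\eta$ gives the stated count. ∎

### A.3 Proof of Lemma 5

Write $N=N_D$, identify $\mathcal H_D$ with $\mathbb R^N$ through the $\phi_\alpha$, and let $V:=\Pi_D\mathcal S_m-w$.

**Step 1: Counting polynomials on $V$.** For an odd integer $T\ge3$, let $H_T$ be the dimension of the space of polynomials of degree at most $TN$, restricted to $V$. We show that
$$
H_T\le A_0^N\,T^{(d+1)m},\qquad A_0=A_0(d).\tag{16}
$$

Substitute (9) into such a polynomial. The result has degree at most $TN$ in the weights and at most $DTN$ in the locations. It is invariant under permutations of the pairs $(c_j,z_j)$, so it is a linear combination of orbit sums of monomials.

Hence $H_T$ is at most the number of multisets of $m$ pairs $(a,\beta)\in\mathbb N_0\times\mathbb N_0^d$ with $\sum(a+|\beta|/D)\le2TN$. For $0<x\le1/2$, the generating function for multisets gives
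$$
H_T\le e^{2N}x^{-m}\prod_{a,\beta}\big(1-xe^{-(a+|\beta|/D)/T}\big)^{-1}\le e^{2N}x^{-m}\exp\big(2x(2T)^{d+1}D^d\big).
$$
Take $x=T^{-(d+1)}$ and use $D^d\le d!\,N$. This proves (16).

**Step 2: A trace and rank comparison.** Put $b:=\sqrt{8/\eta}$ and $c:=\eta/(4T^2)$, where the odd integer $T\ge16b$ will be chosen below. Let
$$
\Omega:=\{g\in\mathbb R^N:\ \|g\|^2\le2N,\ \operatorname{dist}(g,V)^2<cN\}.
$$
For $g\in\Omega$, let $u(g)$ be the first point of a fixed countable dense subset of $V$ with $\|g-u(g)\|^2<cN$.

Call a coordinate $i$ *good* if $|g_i|\le b$ and $|g_i-u_i(g)|\le1/T$. At most $2N/b^2+cNT^2=\eta N/2$ coordinates are not good. Let $\Omega_I\subset\Omega$ be the set on which the good coordinates are exactly $I$, where $|I|\ge(1-\eta/2)N$.

The function $\kappa(x):=\sin(T\arcsin x)/(Tx)$ is an even polynomial of degree $T-1$. It satisfies $\kappa(0)=1$ and $|\kappa(x)|\le\min\{1,1/(T|x|)\}$ on $[-1,1]$. On $\Omega_I\times\Omega_I$, define
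$$
K(g,g'):=\prod_{i\in I}\kappa\Big(\frac{u_i(g)-u_i(g')}{4b}\Big).
$$

Consider the integral operator with this kernel, with respect to the standard Gaussian measure restricted to $\Omega_I$. It is symmetric, has rank at most $H_T$, and has trace $\mathbb P(G\in\Omega_I)$. Applying Cauchy–Schwarz to its eigenvalues, as in the rank bounds of Alon (2009), gives
$$
\mathbb P(G\in\Omega_I)^2\le H_T\,\mathbb E\big[K(G,G')^2\,\mathbf 1\{G,G'\in\Omega_I\}\big],
$$
where $G'$ is an independent copy of $G$.

If $i\in I$ and $|g_i-g_i'|\ge8b/T$, then $|u_i(g)-u_i(g')|\ge|g_i-g_i'|/2$. Each factor of $K$ is therefore bounded in absolute value by $\min\{1,\,8b/(T|g_i-g_i'|)\}$. The variables $G_i-G_i'$ are independent and have density below $1/2$, so the expectation above is at most $(16b/T)^{|I|}$. Together with (16) and $(d+1)m\le(1-\eta)N$, this yields
$$
\mathbb P(G\in\Omega_I)^2\le\big(16bA_0T^{-\eta/2}\big)^N .
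$$

Choose $T=T(d,\eta)$ so that the right side is at most $16^{-N}$. Summing over at most $2^N$ sets $I$ gives $\mathbb P(G\in\Omega)\le2^{-N}$. Finally, Chebyshev's inequality gives $\mathbb P(\|G\|^2>2N)\le2/N$. ∎

### A.4 Proof of Lemma 6

Let $\alpha^*:=(\lfloor D/d\rfloor,\dots,\lfloor D/d\rfloor)$. For $f\in\mathcal H$, define an $r\times r$ matrix indexed by $0\le\alpha,\beta\le\alpha^*$:
$$
\mathsf H(f)_{\alpha\beta}:=\Big(\frac{(\alpha+\beta)!}{\alpha!\,\beta!}\Big)^{1/2}f_{\alpha+\beta}.
$$
This is a normalized form of Sylvester's catalecticant. By (9), $\operatorname{rank}\mathsf H(f)\le m$ for $f\in\mathcal S_m$. The binomial theorem gives
$$
\|\mathsf H(f)\|_F\le2^D\|\Pi_{2D}f\|.\tag{17}
$$

Since $2D\le D'$, we may use (8). Condition on $X$, on $W$, and on all coordinates of $G$ except $G_{\alpha^*}$. The variable $u:=\sqrt v\,G_{\alpha^*}$ occurs exactly once in each row and column of $\mathsf H(\hat f)$, with coefficient at least $1$. Therefore
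$$
\det\mathsf H(\hat f)=a\prod_{j=1}^r(u-\zeta_j)\qquad\text{for some }|a|\ge1\text{ and }\zeta_j\in\mathbb C .
$$

As $\rho<1$, we have $v\ge1/6$ for large $n$, so $u$ has density at most $1$. By the arithmetic–geometric mean inequality,
$$
\mathbb E\,|\det\mathsf H(\hat f)|^{-1/(2r)}\le\frac1r\sum_j\mathbb E\,|u-\zeta_j|^{-1/2}\le5 .
$$
Markov's inequality now shows that $|\det\mathsf H(\hat f)|\ge D^{-r}$ with high probability.

Let $s_1\ge\dots\ge s_r$ be the singular values of $\mathsf H(\hat f)$. Since $\mathbb E_y\|\Pi_{2D}\hat f\|^2\le N_{2D}$, inequality (17) gives $s_1\le3^D$ with high probability. From $D^{-r}\le s_1^ms_{m+1}^{r-m}$ and $r-m\ge\eta r$, we obtain $s_{m+1}\ge(D3^D)^{-1/\eta}$.

Every matrix of rank at most $m$ is at Frobenius distance at least $s_{m+1}$ from $\mathsf H(\hat f)$. By (17), all $f\in\mathcal S_m$ thus satisfy
$$
\|\hat f-f\|\ge2^{-D}(D3^D)^{-1/\eta}\ge A^{-D}.\qquad∎
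$$
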